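# Every Continuous Kernel Saturates: Limits of Smoothness Adaptive Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Reimherr (2024) seek a single kernel with which kernel ridge regression (KRR) is minimax optimal on every Sobolev space, so that both phases of offset transfer learning can share it. Their formulation places no condition on the design, that is, on the covariate distribution. We show that in this generality no continuous kernel works.

For any continuous kernel on $[0,1]^d$, the Sobolev orders at which KRR is optimal under every design lie in an interval of length $3d/2$. The rate exponent also stays bounded away from one, however smooth the target. These bounds allow oracle tuning and design-dependent constants, and they cover gradient flow. We construct kernels that are optimal on an interval of length $d/2$, so the length is tight up to a factor of three. For Matérn kernels, bounded design densities and $d\ge3$, we find the exact exponent at every order, and the length is exactly $d/2$.

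In transfer learning, every shared kernel loses a polynomial factor once the offset has more than $3d/2$ extra derivatives. Clipping the predictions, together with a suitable kernel, removes this loss.

## 1 Introduction

Offset transfer learning fits a regression function to a large source sample and then fits a correction to a small target sample. It is useful when the correction is smoother than the source function. The two phases therefore face different smoothness levels, and a kernel suited to one may be unsuited to the other.

Lin and Reimherr (2024) identify saturation as the main danger: a kernel that is too rough cannot exploit a smooth offset. They ask for a kernel that, at every Sobolev order, admits a regularization parameter attaining the minimax rate. They propose the Gaussian kernel and build their algorithm SATL on it. Their theorems are stated for an arbitrary design, although the spectral properties used in the proofs depend on the design. This leads to a question about all kernels at once:

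> *Over how wide a range of smoothness can one kernel be optimal when the design is arbitrary?*

**Main contributions.** We prove that the range is always bounded. For any continuous kernel and any order $m$, either the rate saturates at order $m$, or the exponent at a lower order $\alpha$ is at most $3\alpha/(m+2\alpha)$ (Theorem 1). We assume nothing about stationarity, eigenvalues or eigenfunctions. In particular, the optimality claim of Lin and Reimherr, read uniformly over Sobolev balls, needs a condition on the design. Changing the kernel or the regularization schedule cannot avoid this.

We then examine tightness. Kernels built from Kashin subspaces attain the exponent $\alpha/m$ at low orders and are optimal on $[m-d/2,m]$ under all designs (Theorem 2). Matérn kernels have exactly these exponents when $d\ge3$ and the density is bounded above (Theorem 3). Thus the phenomenon also occurs for standard kernels and bounded densities.

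Finally, we show that the second phase of transfer learning cannot repair the first. The largest smoothness gap that a shared kernel can handle lies between $d/2$ and $3d/2$ (Theorem 4).

### 1.1 Related Literature

**Transfer Learning.** Smoother offsets were studied by Wang et al. (2016) and Du et al. (2017). Lin and Reimherr (2024) give the two-term Sobolev rate that serves as our benchmark. Their sequel (2025) treats Gaussian spectral algorithms through bounds on the maximal leverage, a quantity that depends on the design.

**Misspecification and Saturation.** Wang and Jing (2022), Fischer and Steinwart (2020) and Zhang et al. (2023) prove that oversmooth kernels are optimal under regular designs or embedding conditions. Without such conditions, standard bounds work in the range $\lambda\gtrsim1/n$; see Mourtada and Rosasco (2022). Theorem 3 shows that the resulting exponent is exact for Matérn kernels. Classical saturation (Bauer et al., 2007; Li et al., 2023) comes from the finite qualification of ridge regression and disappears for gradient flow. The saturation proved here persists for gradient flow and for infinitely smooth kernels.

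**Instability of Least Squares.** Cohen et al. (2013) and Xu and Zhang (2024) study the stability of polynomial least squares under random sampling. Vaškevičius and Zhivotovskiy (2023) prove distribution-free lower bounds for constrained least squares by choosing the feature vectors. Our adversary must work inside a feature map chosen by the statistician. Clipping is a known remedy for instability (Steinwart et al., 2009; Mourtada et al., 2021). We know of no published bound on the range of optimal orders that applies to all kernels.

## 2 Preliminaries

**Problem Formulation.** Let $\mathcal X=[0,1]^d$, and let $B^\alpha$ be the unit ball of $H^\alpha(\mathcal X)$. The orders $\alpha,\beta,m_0,m$ always exceed $d/2$. A *design* is a Borel probability measure $\mu$ on $\mathcal X$. We observe
$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
with $x_i\sim\mu$ and $\epsilon_i\sim N(0,1)$ all independent. The loss is $\|\hat f-f\|_\mu^2$, where $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. Put
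$$e^*(\alpha)=\frac{2\alpha}{2\alpha+d}.$$
If $\mu$ has a density bounded above and below on a subcube, every estimator has worst-case risk at least $cn^{-e^*(\alpha)}$ on $B^\alpha$ (Stone, 1982). Here $c$ depends only on $\alpha$, the subcube and the density bounds.

**Non-Transfer Scenario.** Let $K$ be a continuous positive semidefinite kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H_K$. Write $K_x=K(x,\cdot)$ and $T_\nu=\int K_x\otimes K_x\,d\nu(x)$. With $\hat\mu$ the empirical design, consider
$$\hat f_\lambda=\phi_\lambda(T_{\hat\mu})\frac1n\sum_{i=1}^ny_iK_{x_i},\qquad A^{-1}\le(t+\lambda)\phi_\lambda(t)\le A\quad(t\ge0,\ \lambda>0),\tag{1}$$
for a fixed $A\ge1$. KRR is the case $A=1$. Gradient flow, with $\phi_\lambda(t)=(1-e^{-t/\lambda})/t$, satisfies (1) with $A=2$. Define
$$r(\lambda)=\mathrm E\big[\|\hat f_\lambda-f\|_\mu^2\mid x_1,\dots,x_n\big],\qquad \mathcal R_n(\mu,\alpha)=\inf_{\lambda>0}\sup_{f\in B^\alpha}\mathrm E\,r(\lambda).$$

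Let $e_K(\alpha)$ be the supremum of all $e$ such that $\mathcal R_n(\mu,\alpha)=O(n^{-e})$ for every design. We call $K$ *optimal at* $\alpha$ if $e_K(\alpha)=e^*(\alpha)$. This definition permits logarithmic losses, and both the constant and $\lambda$ may depend on $\mu$.

**Transfer Learning Framework.** Independent source and target samples of sizes $n_S\ge n_T$ share the design $\mu$. Their regression functions are $f_S\in B^{m_0}$ and $f_T=f_S+f_\delta$, where $f_\delta\in B^m$ and $m\ge m_0$.

OTL-KRR (Lin and Reimherr, 2024, Algorithm 1) computes $\hat f_S$ by KRR on the source sample with parameter $\lambda_1$. It then computes $\hat f_\delta$ by KRR on the target residuals, with the same kernel and parameter $\lambda_2$. The output is $\hat f_T=\hat f_S+\hat f_\delta$. We write $r(\lambda_1,\lambda_2)$ for its risk given all covariates. The benchmark rate is
$$\Psi=n_S^{-e^*(m_0)}+n_T^{-e^*(m)}.$$

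## 3 Target-Only Learning with an Arbitrary Kernel

Consider the cost, in penalized loss, of producing a unit value at a point far from most of the data. If this cost is high, a rarely sampled point is oversmoothed, even when the target is infinitely smooth. If it is low, we can add a few design points that make the estimator amplify noise. Quantifying the two cases gives our main result.

**Theorem 1 (Saturation or Instability).** *Let $K$ be any continuous kernel, and consider any estimator of the form (1). Fix orders $\alpha<m$ and $\beta$. There are a single design $\mu$, an infinite set of sample sizes $n$, and targets $f_n$ for which one of the following holds with probability tending to one along that set.*

1. *(Saturation) $f_n\in B^\beta$ and $\ \inf_{\lambda>0}r(\lambda)\ge n^{-\frac{2m}{2m+d}}(\log n)^{-4}$.*
2. *(Instability) $f_n\in B^\alpha$ and $\ \inf_{\lambda>0}r(\lambda)\ge n^{-\frac{3\alpha}{m+2\alpha}}(\log n)^{-4}$.*

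**Corollary 1.** *Every continuous kernel has the following properties.*

1. *If $e_K(\beta)\ge e^*(m)$ for some $\beta$, then $e_K(\alpha)\le3\alpha/(m+2\alpha)$ for all $\alpha<m$.*
2. *Any two orders at which $K$ is optimal differ by at most $3d/2$.*
3. *$\sup_\beta e_K(\beta)<1$.*

**Remark 1 (Validation).** Given the covariates, the loss is a nonnegative quadratic polynomial in the Gaussian noise. By Carbery and Wright (2001), such a polynomial falls below $t$ times its mean with probability at most $C\sqrt t$. Suppose $L$ candidate parameters are fixed before the labels are seen. By a union bound, with probability tending to one, all their realized losses are at least $(L\log n)^{-2}\inf_\lambda r(\lambda)$. The exponents in Theorem 1 therefore apply to any rule selecting among $n^{o(1)}$ candidates, including validation over the smoothness grid of SATL.

To describe what is attainable, put
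$$e_m(\alpha)=\min\Big\{\frac{2\alpha}{2\alpha+d},\ \frac{2m}{2m+d},\ \frac\alpha m\Big\}.$$
Then $e_m(\alpha)=e^*(\alpha)$ exactly when $m-d/2\le\alpha\le m$.

**Theorem 2 (Attainable Rates).**

1. *For each $m$ there is a continuous kernel $K_m^*$ with which KRR satisfies $\sup_\mu\mathcal R_n(\mu,\alpha)=O(n^{-e_m(\alpha)})$ for every $\alpha$.*
2. *There is a continuous kernel $K_\infty^*$ with the following property. For every $\alpha$, suitably tuned KRR, clipped at level $\sup_{f\in B^\alpha}\|f\|_\infty$, has risk $O(n^{-e^*(\alpha)})$ uniformly over $B^\alpha$ and over all designs.*

By the first part, both the length and the exponent in Corollary 1 are tight up to a factor of three. The second part shows that the obstruction comes from unbounded extrapolation.

The design in Theorem 1 is discrete. For Matérn kernels, bounded densities suffice and the answer is exact.

**Theorem 3 (Exact Matérn Exponent).** *Let $d\ge3$, and suppose $\mathcal H_K=H^m(\mathcal X)$ with equivalent norms. Let $\mathcal D$ be the set of designs with density at most $2^d$. For every $\alpha$, KRR satisfies*
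$$\sup_{\mu\in\mathcal D}\mathcal R_n(\mu,\alpha)=n^{-e_m(\alpha)+o(1)}.$$

When the density is also bounded below, oversmoothing costs nothing in rate (Fischer and Steinwart, 2020). Without that lower bound, a Matérn kernel can afford exactly $d/2$ extra derivatives.

## 4 Limits of Smoothness Adaptive Transfer Learning

The second phase sees the errors of the first and could in principle cancel them. The next theorem shows that it cannot.

**Theorem 4 (Smoothness Gap).**

1. *(**Lower bound**) Suppose $m-m_0>3d/2$. There is $\eta=\eta(m_0,m,d)>0$ such that the following holds for every continuous kernel. For some design, some sequence of sample sizes with $n_T\to\infty$ and $n_T^{1+\eta}\le n_S\le n_T^2$, and some sequence $(f_S,f_\delta)\in B^{m_0}\times B^m$,*
$$\mathbb P\Big(\inf_{\lambda_1,\lambda_2>0}r(\lambda_1,\lambda_2)\ge n_T^{\eta}\,\Psi\Big)\to1.$$
2. *(**Upper bound**) If $m-m_0\le d/2$, suitably tuned OTL-KRR with $K_m^*$ has risk $O(\Psi)$, uniformly over designs and over $B^{m_0}\times B^m$. With $K_\infty^*$ and clipping in both phases, this holds for all $m\ge m_0$.*

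The estimator is linear in the labels for fixed $(\lambda_1,\lambda_2)$, so Remark 1 applies to this lower bound too.

## 5 Discussion

Optimality at all Sobolev orders with one continuous kernel requires an additional ingredient, such as a condition on the design or a nonlinear step like clipping.

We have not determined the best constant between $d/2$ and $3d/2$ for general kernels. We also leave open whether Theorem 1 holds with bounded densities or for discontinuous kernels, and the exact Matérn exponent for $d\le2$. The kernels in Theorem 2 are existence results, and our tuning of them uses the true orders.

# Appendix

## A Notation

The symbols $\lesssim,\gtrsim,\asymp$ hide constants that do not depend on the sample size, the resolution parameters or $\lambda$. We write $\|\cdot\|_K$ and $\langle\cdot,\cdot\rangle$ for the RKHS norm and inner product, and $\mathbf K$ for a Gram matrix. Put $k_0=\max_xK(x,x)$ and $Q_0=[0,1/2]^d$. A bar denotes the fit to noiseless labels, so $\bar f_\lambda$ is the conditional mean of $\hat f_\lambda$.

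Fix $\psi\in C_c^\infty(\mathbb R^d)$. For $\rho\le1$ and summands with disjoint supports,
$$\Big\|\sum_{i=1}^J\pm\psi\big((\cdot-z_i)/\rho\big)\Big\|_{H^\alpha}^2\lesssim J\rho^{d-2\alpha}.\tag{2}$$
This follows by scaling for integer orders and by interpolation otherwise.

## B Foundation of RKHS

For a finitely supported measure $\nu$, not necessarily of mass one, define
$$V_\nu(x,\lambda)=\|T_\nu^{1/2}(T_\nu+\lambda)^{-1}K_x\|_K^2=\|(T_\nu+\lambda)^{-1}K_x\|_\nu^2.$$
The conditional variance of $\hat f_\lambda(x)$ is $n^{-1}\|T_{\hat\mu}^{1/2}\phi_\lambda(T_{\hat\mu})K_x\|_K^2$, and $\lambda t\phi_\lambda(t)^2\le A^2$. Hence
$$r(\lambda)\ge\|\bar f_\lambda-f\|_\mu^2+\frac1{A^2n}\int V_{\hat\mu}(x,\lambda)\,d\mu(x),\qquad \lambda\|\bar f_\lambda\|_K^2\le A^2\|f\|_{\hat\mu}^2.\tag{3}$$

**Lemma 1.** *Let $t\ge1$.*

1. *$V_\nu(x,\lambda)$ is nonincreasing in $\lambda$, and $V_\nu(x,t\lambda)\ge t^{-2}V_\nu(x,\lambda)$.*
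2. *$\int V_\nu(\cdot,\lambda)\,d\nu=\sum_j\big(s_j/(s_j+\lambda)\big)^2$, where $s_j$ are the eigenvalues of $T_\nu$. These are nondecreasing in $\nu$.*
3. *If $t^{-1}\nu\le\nu'\le t\nu$, then $V_{\nu'}(x,\lambda)\ge t^{-3}V_\nu(x,\lambda)$ for all $x$.*

*Proof.* The first two parts follow from the spectral theorem and the min–max principle.

For the third, let $u=(T_\nu+\lambda)^{-1}K_x$. Indexing by the atoms $z$, put $\omega_z=\nu(z)u(z)$ and $D=\operatorname{diag}(\lambda/\nu(z))$. Then
$$(\mathbf K+D)\omega=(K(z,x))_z,\qquad \lambda V_\nu(x,\lambda)=|D^{1/2}\omega|^2.$$
Define $\omega',D'$ in the same way for $\nu'$. Subtracting gives $\omega-\omega'=(\mathbf K+D)^{-1}(D'-D)\omega'$. Since $D^{1/2}(\mathbf K+D)^{-1}D^{1/2}\preceq I$,
$$|D^{1/2}\omega|\le|D^{1/2}\omega'|+|D^{-1/2}(D'-D)\omega'|\le t|D^{1/2}\omega'|\le t^{3/2}|D'^{1/2}\omega'|.\qquad\square$$

## C Target-Only Learning Results

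### C.1 Proof of Theorem 1

The following proposition supplies a hard instance at one scale. It is proved in C.3.

**Proposition 1.** *Fix $K,\alpha,m,\beta$ as in Theorem 1 and a finitely supported design $\mu_0$. For arbitrarily large $n$ there are a function $f$, a number $\lambda_*\ge0$, a finitely supported measure $\nu\ge\mu_0$, and a point $x_*\notin\operatorname{supp}\nu$ with these properties.*

*The mass of $\nu$ lies in $[2,5/2]$, and each atom has mass at least $p=(\log n)^2/n$. Moreover,*
$$\|h-f\|_\nu^2+\lambda_*\|h\|_K^2\ge\tfrac1{12}\|f\|_\nu^2\gtrsim n^{-e}\quad\text{for all }h\in\mathcal H_K,\tag{4}$$
$$\int V_\nu(\cdot,\lambda_*)\,d\nu+\frac1nV_\nu(x_*,\lambda_*)\gtrsim\frac{n^{1-e}}{(\log n)^3}\quad\text{if }\lambda_*>0.\tag{5}$$
*Here either $f\in B^\beta$ and $e=e^*(m)$ (type 1), or $f\in B^\alpha$ and $e=3\alpha/(m+2\alpha)$ (type 2).*

**One sample size.** Fix $\theta\in(0,1)$. Constants may now depend on $\theta$ and $\mu_0$. Set
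$$\pi=\nu+n^{-1}\delta_{x_*},\qquad \mu=(1-\theta)\mu_0+\theta\,\pi/\pi(\mathcal X).\tag{6}$$
Then $\theta\pi/3\le\mu\le\pi$.

The point $x_*$ is sampled with probability at most $\theta/2$. There are at most $3n$ other atoms, each with expected count at least $\theta(\log n)^2/3$. By Chernoff's bound, for large $n$ the following event has probability at least $1-\theta$: $x_*$ is not sampled, and every other count is within a factor of two of its mean. On this event,
$$\theta\nu/6\le\hat\mu\le2\nu.$$

If $\lambda\ge48A^2\lambda_*$, then (3) gives $\lambda_*\|\bar f_\lambda\|_K^2\le\|f\|_\nu^2/24$. By (4), $\|\bar f_\lambda-f\|_\mu^2\gtrsim n^{-e}$.

If $\lambda<48A^2\lambda_*$, Lemma 1 gives $V_{\hat\mu}(\cdot,\lambda)\gtrsim V_\nu(\cdot,\lambda_*)$. By (5), the variance term in (3) is $\gtrsim n^{-e}(\log n)^{-3}$.

For sufficiently large $n$, we therefore have $\inf_\lambda r(\lambda)\ge2n^{-e}(\log n)^{-4}$ on this event.

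**One design.** Start with any finitely supported design $\mu^{(0)}$ and $n_0=1$. At stage $k$, apply the construction above with $\mu_0=\mu^{(k-1)}$ and $\theta=2^{-k-1}/n_{k-1}$. This gives a design $\mu^{(k)}$ and a sample size $n_k>n_{k-1}$.

These designs converge in total variation to a design $\mu$ satisfying
$$\mu\ge(1-2^{-k-1}/n_k)\,\mu^{(k)}.$$
Under $\mu^{\otimes n_k}$, the event of stage $k$ thus has probability tending to one. Also $\|\cdot\|_\mu^2\ge\frac12\|\cdot\|_{\mu^{(k)}}^2$. One of the two types occurs infinitely often, and we keep those stages. $\square$

### C.2 Proof of Corollary 1

For part 1, apply Theorem 1 with $m'\in(\alpha,m)$ in place of $m$. Saturation is excluded because $e_K(\beta)>e^*(m')$. Hence $e_K(\alpha)\le3\alpha/(m'+2\alpha)$, and we let $m'\uparrow m$.

For part 2, optimality at $\alpha<\beta$ gives $2\alpha/(2\alpha+d)\le3\alpha/(\beta+2\alpha)$. This rearranges to $\beta-\alpha\le3d/2$.

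If part 3 failed, we could choose $\alpha$ with $e_K(\alpha)>1/2$ and $\beta$ with $e_K(\beta)\ge e^*(4\alpha)$. Part 1 would then give $e_K(\alpha)\le1/2$. $\square$

### C.3 Proof of Proposition 1

We use Lemma 2, proved in C.4. Put $a=2\alpha/d$ and $\kappa=2m/d$, so $\kappa>a>1$. Fix $x_0\notin Q_0\cup\operatorname{supp}\mu_0$.

For a large integer $q$, divide $Q_0$ into $N=q^d$ equal cubes. Let $u_N$ be the uniform distribution on their centers $z_i$, and put $\nu_0=\mu_0+u_N$. Let $s_1\ge\dots\ge s_N$ be the eigenvalues of $\mathbf K/N$ on these centers, and set $\lambda_*=s_{\lceil N/2\rceil}$. Define
$$\Gamma=\langle K_{x_0},(T_{\nu_0}+\lambda_*)^{-1}K_{x_0}\rangle,$$
with $\Gamma=\infty$ if $\lambda_*=0$.

**Type 1: $\Gamma\le N^\kappa$.** Take $n=\lfloor N^{\kappa+1}\rfloor$, $\nu=\nu_0+N^{-\kappa}\delta_{x_0}$, and any $x_*\notin\operatorname{supp}\nu$. The mass conditions hold for large $N$, and $n^{-e}\asymp N^{-\kappa}$.

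Choose a smooth $f\in B^\beta$, independent of $N$, that vanishes on $Q_0\cup\operatorname{supp}\mu_0$ and has $f(x_0)\ne0$. Cauchy–Schwarz gives $h(x_0)^2\le\Gamma(\|h\|_{\nu_0}^2+\lambda_*\|h\|_K^2)$. The left side of (4) is therefore at least
$$N^{-\kappa}\big[h(x_0)^2+(h(x_0)-f(x_0))^2\big]\ge\tfrac12N^{-\kappa}f(x_0)^2=\tfrac12\|f\|_\nu^2.$$

At least $N/2$ eigenvalues of $T_\nu$ are at least $\lambda_*$. By Lemma 1, the integral in (5) is at least $N/8\asymp n^{1-e}$.

**Type 2: $\Gamma>N^\kappa$.** Take $n=\lfloor N^{(\kappa+2a)/3}\rfloor$ and $M=\lfloor nN^{-a}\rfloor$. Then $n^{-e}\asymp N^{-a}$ and $M\asymp n^{1-e}\to\infty$.

If $\lambda_*=0$, take $\nu=\nu_0$ and any $x_*$ outside its support. Otherwise,
$$4M^2\le4n^2N^{-2a}\le4N^\kappa/n\le p\Gamma,$$
and we take $\nu$ and $x_*$ from Lemma 2. Its conclusion implies (5), because $1/n=p/(\log n)^2$. The mass conditions hold because $Np\to0$ and $Mp\to0$.

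It remains to choose $f$. For $\sigma\in\{\pm1\}^N$ and $\lambda_*>0$,
$$\min_h\Big\{\frac1N\sum_i(h(z_i)-\sigma_i)^2+\lambda_*\|h\|_K^2\Big\}=\frac{\lambda_*}N\sigma^\top(\mathbf K/N+\lambda_*)^{-1}\sigma.$$
The average over $\sigma$ is $N^{-1}\sum_j\lambda_*/(s_j+\lambda_*)\ge1/4$. If $\lambda_*=0$, the average of the minimum is $1-\operatorname{rank}(\mathbf K)/N\ge1/2$. In either case, fix $\sigma$ for which the minimum is at least $1/4$.

Let $\psi$ be smooth and supported in $(-1/2,1/2)^d$, with $0\le\psi\le\psi(0)=1$. Put
$$f=cN^{-a/2}\sum_i\sigma_i\psi\big(2q(\cdot-z_i)\big).$$
By (2), $f\in B^\alpha$ for a small constant $c$. The left side of (4) is at least $c^2N^{-a}/4$, while $c^2N^{-a}\le\|f\|_\nu^2\le3c^2N^{-a}$. This proves (4). $\square$

### C.4 Auxiliary Lemmas

The first lemma is the central step. It converts large leverage into large variance using only continuity. The determinant identity in its proof is the standard one from information-gain arguments (Srinivas et al., 2010).

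**Lemma 2.** *Let $\nu_0$ be a nonzero finitely supported measure whose atoms have mass at least $p>0$. Let $M\ge1$ be an integer, and suppose*
$$p\max_x\langle K_x,(T_{\nu_0}+\lambda)^{-1}K_x\rangle\ge4M^2.$$
*By adding at most $M$ atoms of mass $p$, one obtains a measure $\nu$ and a point $x_*\notin\operatorname{supp}\nu$ such that*
$$pV_\nu(x_*,\lambda)+\int V_\nu(\cdot,\lambda)\,d\nu\ge\frac{cM}{\log(2M)},$$
*where $c>0$ is absolute.*

*Proof.* The maximum is continuous in $\lambda$ and tends to zero as $\lambda\to\infty$. Since $V$ is nonincreasing in $\lambda$, we may enlarge $\lambda$ until the hypothesis is an equality. Let $x_*$ attain the maximum.

We build $\nu_k=\nu_0+p\sum_{j\le k}\delta_{z_j}$ and write
$$C_k(x,x')=p\langle K_x,(T_{\nu_k}+\lambda)^{-1}K_{x'}\rangle.$$
At an atom $z$ of $\nu_0$ we have $T_{\nu_0}\succeq pK_z\otimes K_z$, so $C_0(z,z)\le1$. Thus $x_*$ is not an atom of $\nu_0$. The Sherman–Morrison formula gives
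$$C_{k+1}(x,x')=C_k(x,x')-\frac{C_k(x,z_{k+1})C_k(z_{k+1},x')}{D_k},\qquad D_k=1+C_k(z_{k+1},z_{k+1}).\tag{7}$$

Stop at step $k$ if some atom $z$ of $\nu_k$ has $|C_k(z,x_*)|\ge\sqrt M$. In that case we are done, because
$$pV_{\nu_k}(x_*,\lambda)=\sum_z\frac{\nu_k(z)}p\,C_k(z,x_*)^2\ge M.$$

As long as we have not stopped, we maintain the inequality $C_k(x_*,x_*)\ge4M^2-2Mk$. Suppose $k<M$ and we have not stopped at step $k$. The continuous function $C_k(\cdot,x_*)$ is below $\sqrt M$ at the atoms and above $2M^2\ge2\sqrt M$ at $x_*$. By the intermediate value theorem, we can choose $z_{k+1}\ne x_*$ with
$$C_k(z_{k+1},x_*)=2\sqrt M.$$
By (7), $C_{k+1}(z_{k+1},x_*)=2\sqrt M/D_k$. So either we stop at step $k+1$, or $D_k>2$. In the latter case $C_k(x_*,x_*)$ decreases by $4M/D_k<2M$, which preserves the inequality.

Suppose we have not stopped by step $M$. Let $G=(C_0(z_i,z_j))_{i,j\le M}$. By (7), the pivots of Gaussian elimination on $I+G$ are $D_0,\dots,D_{M-1}$, so $\det(I+G)>2^M$. Every eigenvalue of $G$ is at most $\operatorname{tr}G\le4M^3$. If $R$ eigenvalues exceed $\sqrt2-1$, then
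$$2^M<2^{M/2}(1+4M^3)^R,$$
so $R\gtrsim M/\log(2M)$.

Finally, $G\preceq(p/\lambda)(K(z_i,z_j))_{i,j}$. Hence $T_{\nu_M}$ has at least $R$ eigenvalues above $(\sqrt2-1)\lambda$. Lemma 1 gives $\int V_{\nu_M}(\cdot,\lambda)\,d\nu_M\gtrsim R$. $\square$

For the upper bounds, define
$$\mathcal A(f,\lambda)=\inf_g\big\{\|f-g\|_\mu^2+\lambda\|g\|_K^2\big\},\qquad \mathcal N(\lambda)=\inf_{K=K'+K''}\Big\{\operatorname{rank}K'+\frac{\sup_xK''(x,x)}\lambda\Big\},$$
where $K'$ and $K''$ are positive semidefinite. The next lemma is a version of the leave-one-out bounds of Mourtada and Rosasco (2022) and Mourtada et al. (2021). The decomposition defining $\mathcal N$ appears in Janz et al. (2026).

**Lemma 3.** *For any design and any measurable $f$ with $\|f\|_\infty\le b$, KRR satisfies*
$$\mathrm E\|\bar f_\lambda-f\|_\mu^2\le\Big(1+\frac{k_0}{n\lambda}\Big)^2\mathcal A(f,\lambda),\qquad \mathrm E\|\hat f_\lambda-\bar f_\lambda\|_\mu^2\le\Big(1+\frac{k_0}{n\lambda}\Big)\frac{\mathcal N(\lambda)}n.$$
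*After clipping to $[-b,b]$, its risk is at most $4\mathcal A(f,\lambda)+(8b^2+2)\mathcal N(\lambda)/n$.*

*Proof.* Draw $n+1$ points, and let $\mathbf f$ be the vector of values of $f$. Put $H=\mathbf K(\mathbf K+n\lambda)^{-1}$ and $v=(I-H)\mathbf f$.

The prediction at $x_i$ from the other points is $\sum_{j\ne i}H_{ij}y_j/(1-H_{ii})$. Its squared bias is $v_i^2/(1-H_{ii})^2$. Since $H^2\preceq H$, its variance is at most $H_{ii}/(1-H_{ii})$. We have
$$\frac1{1-H_{ii}}\le\big((I-H)^{-1}\big)_{ii}\le1+\frac{k_0}{n\lambda},$$
$$|v|^2\le\mathbf f^\top(I-H)\mathbf f=\min_g\Big\{\sum_i(f-g)(x_i)^2+n\lambda\|g\|_K^2\Big\}.$$
Thus $\mathrm E|v|^2\le(n+1)\mathcal A(f,\lambda)$. Weyl's inequality gives $\operatorname{tr}H\le\frac{n+1}n\mathcal N(\lambda)$. Averaging over $i$ and using exchangeability proves the first two bounds.

After clipping, the mean squared error at $x_i$ is at most $4v_i^2+2H_{ii}$ if $H_{ii}\le1/2$. Otherwise it is at most $4b^2\le8b^2H_{ii}$. Averaging again finishes the proof. $\square$

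### C.5 Proof of Theorem 2

Let $P_L$ be a Sobolev extension to 2-periodic functions, followed by Fourier truncation at frequency $L\ge1$. It has rank $O(L^d)$. For $f\in B^\alpha$ and $0\le s\le\alpha\le s'$,
$$\|f-P_Lf\|_{H^s}\lesssim L^{s-\alpha},\qquad\|P_Lf\|_{H^{s'}}\lesssim L^{s'-\alpha},\qquad\|f-P_Lf\|_\infty\lesssim L^{d/2-\alpha}.\tag{8}$$
Let $K_m$ be a kernel with RKHS $H^m$. Split this space into $\ker P_L$ and its orthogonal complement. The kernel of the first part has diagonal $O(L^{d-2m})$, and the kernel of the second has rank $O(L^d)$. Hence $K_m$ satisfies
$$\mathcal N(\lambda)\lesssim\lambda^{-d/(2m)}\qquad(\lambda\le1).\tag{9}$$

**Subspaces.** We use the following width estimate (Kashin, 1977; see Vybíral, 2008, for general $d$). For $s>d/2$ and $k\ge1$, there is a subspace $W(s,k)\subset C(\mathcal X)$ of dimension at most $k$ that approximates every element of $B^s$ uniformly within $C_sk^{-s/d}$.

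Put $\alpha_i=d/2+1/i$ and $S_{-1}=\{0\}$. For $j\ge0$, let $S_j$ be the sum of $S_{j-1}$, the trigonometric polynomials of frequency at most $2^{j/d}$, and the spaces $W(\alpha_i,2^{j-i})$ for $1\le i\le j$. Then $\dim S_j\lesssim2^j$.

Given $\alpha$, fix $i$ with $\alpha_i\le\alpha$. For $f\in B^\alpha$ and $j\ge i$, approximate $f-P_{2^{j/d}}f$ from $W(\alpha_i,2^{j-i})$. By (8), this gives $g_j\in S_j$ with
$$\|f-g_j\|_\infty\lesssim2^{-j\alpha/d}.$$
Taking $g_j=0$ for $j<i$ extends this bound to all $j$.

**Kernels.** By John's ellipsoid theorem, $S_j$ has a Hilbert norm satisfying $|g|_j\le\|g\|_\infty\le\sqrt{\dim S_j}\,|g|_j$. Its reproducing kernel $R_j$ is continuous and has $R_j(x,x)\lesssim2^j$. Define
$$K_m^*=K_m+\sum_{j\ge0}c_jR_j\ \text{ with }c_j=2^{-2jm/d},\qquad K_\infty^*=\sum_{j\ge0}c_jR_j\ \text{ with }c_j=2^{-j^2}.$$
Both series converge uniformly. Splitting at index $J$ and using (9) gives $\mathcal N(c_J)\lesssim2^J$.

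For $\alpha<m\le\infty$, the norm formula for a sum of kernels gives
$$\|g_J\|_K^2\le\sum_{j\le J}c_j^{-1}\|g_j-g_{j-1}\|_\infty^2\lesssim c_J^{-1}2^{-2J\alpha/d}.$$
Therefore $\mathcal A(f,c_J)\lesssim2^{-2J\alpha/d}$ for every design. For $\alpha=m<\infty$, the same bound follows by taking $g=f$.

**Rates.** Apply Lemma 3 with $\lambda=c_J$. The choice $2^J\asymp n^{d/(2\alpha+d)}$ proves part 2. It also proves part 1 for $m-d/2\le\alpha\le m$, since then $n\lambda\gtrsim1$.

For $\alpha<m-d/2$, take $c_J\asymp1/n$. The risk is then $\lesssim n^{-\alpha/m}+n^{d/(2m)-1}\lesssim n^{-\alpha/m}$. For $\alpha>m$, use $H^\alpha\subset H^m$. $\square$

### C.6 Proof of Theorem 3

For $\mu\in\mathcal D$ and $f\in B^\alpha$, (8) gives $\mathcal A(f,\lambda)\lesssim\lambda^{\min(\alpha/m,1)}$. The upper bound follows from (9) and Lemma 3, with the same choices of $\lambda$ as in C.5.

For the lower bounds, let $Q=[2/3,1]^d$. We specify a density at most one on $Q$ and spread the remaining mass uniformly on $Q_0$. All such designs lie in $\mathcal D$ and obey the minimax lower bound with a common constant. This gives the term $n^{-e^*(\alpha)}$.

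**The term $n^{-e^*(m)}$.** Put $\lambda_0=c_0n^{-e^*(m)}$, and use density $\lambda_0/(4k_0)$ on $Q$. By Lemma 3, the expected squared bias on $B^m$ at $\lambda_0$ is at most $C\lambda_0$ for large $n$, with $C$ independent of $c_0$. For small $c_0$, the minimax bound on $B^m$ therefore forces the expected variance at $\lambda_0$ to be $\gtrsim n^{-e^*(m)}$. The variance does not depend on $f$, and by Lemma 1 this bound persists for $\lambda\le\lambda_0$.

For $\lambda\ge\lambda_0$, fix a nonzero $f\in B^\alpha$ supported in $Q$. By (3),
$$\mathrm E\|\bar f_\lambda\|_\infty^2\le k_0\|f\|_\mu^2/\lambda\le\tfrac14\|f\|_{L^2(Q)}^2.$$
The expected squared bias is thus $\gtrsim\lambda_0$.

**The term $n^{-\alpha/m}$.** We may assume $\alpha<m$. Choose $m'\in(\alpha,m)$ of the form $m'=j+s$, with $j$ an integer and $1/2<s<3/2$. Such $m'$ exist arbitrarily close to $m$, so it suffices to prove a lower bound of order $n^{-\alpha/m'}$. Since $d\ge3$, we have $0<d-2s<d-1$.

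*The design.* Put $\rho=n^{-1/(2m')}$. Take a regular grid of $J\asymp\rho^{2s-d}$ points $z_i$ in $\{5/6\}\times[3/4,11/12]^{d-1}$. Its spacing is of order $\rho^{(d-2s)/(d-1)}\gg\rho$. Let $Q_i$ be the cube of side $\rho$ centered at $z_i$, for $1\le i\le J$. Use density one on these cubes and density $1/n$ on the rest of $Q$.

Divide each $Q_i$ into a large fixed number of equal subcubes. Since $n\rho^d$ grows polynomially, the following event has probability at least $1/2$ for large $n$: every subcube contains $\gtrsim n\rho^d$ sample points, and the rest of $Q$ contains none. We work on this event.

*A sampling inequality.* Let $u\in H^m$. The Bramble–Hilbert lemma (Dupont and Scott, 1980) and Sobolev embedding give a polynomial $P$ of degree less than $m$ with
$$\|u-P\|_{L^\infty(Q_i)}\lesssim\rho^{m-d/2}|u|_{H^m(Q_i)}.$$
By Markov's polynomial inequality, $|P|\ge\frac12\|P\|_{L^\infty(Q_i)}$ throughout one of the subcubes. Averaging over the sample points in that subcube and summing over $i$ gives
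$$\rho^d\sum_i\|u\|_{L^\infty(Q_i)}^2\lesssim\|u\|_{\hat\mu}^2+\rho^{2m}\|u\|_{H^m}^2.\tag{10}$$

Let $\varphi$ be a smooth probability density supported in $(-1/2,1/2)^d$, and put $\ell=J^{-1}\sum_i\rho^{-d}\varphi((\cdot-z_i)/\rho)$. The Riesz energy formula gives
$$\|\ell\|_{H^{-s}(\mathbb R^d)}^2\lesssim\iint\frac{\ell(x)\ell(y)}{|x-y|^{d-2s}}\,dx\,dy\lesssim\frac{\rho^{2s-d}}J+\frac1{J^2}\sum_{i\ne i'}|z_i-z_{i'}|^{2s-d}\lesssim1.\tag{11}$$
The last step uses $d-2s<d-1$. Integration by parts and (10) give
$$\Big|\int\ell\,\partial_1^ju\Big|^2\lesssim\frac{\rho^{-2j}}J\sum_i\|u\|_{L^\infty(Q_i)}^2\lesssim n\big(\|u\|_{\hat\mu}^2+\rho^{2m}\|u\|_{H^m}^2\big).\tag{12}$$

*Small $\lambda$.* Write $x^{(1)}$ for the first coordinate. Fix a smooth $g$ that vanishes on $Q_0$ and equals $(x^{(1)}-5/6)^j/j!$ on $Q$. Then $\int\ell\,\partial_1^jg=1$, and the noiseless fit satisfies
$$\|g-\bar g_\lambda\|_{\hat\mu}^2+\lambda\|\bar g_\lambda\|_K^2\le\lambda\|g\|_K^2.$$
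Apply (12) to $g-\bar g_\lambda$, noting that $n\rho^{2m}\to0$. For a small constant $c_1$ and all $\lambda\le c_1/n$, this, (11) and interpolation give
$$\tfrac12\le\int\ell\,\partial_1^j\bar g_\lambda\lesssim\|\bar g_\lambda\|_{H^{m'}(Q)}\lesssim\|\bar g_\lambda\|_{L^2(Q)}^{1-m'/m}\|\bar g_\lambda\|_{H^m}^{m'/m}.$$
The last factor is bounded, so $\|\bar g_\lambda\|_{L^2(Q)}\gtrsim1$.

Let $\psi$ be smooth, supported in $(-1,1)^d$, and equal to one on $[-1/2,1/2]^d$. Put
$$f=c\rho^{\alpha-m'}g\sum_i\psi\big((\cdot-z_i)/\rho\big).$$
This is a sum of $J$ disjoint rescaled copies of one smooth function, with amplitude $c\rho^{\alpha-s}$. By (2), $f\in B^\alpha$ for small $c$.

On the sample, $f=c\rho^{\alpha-m'}g$, so $\bar f_\lambda=c\rho^{\alpha-m'}\bar g_\lambda$. Since $\rho^{\alpha-m'}\to\infty$ while $f$ is bounded,
$$\|\bar f_\lambda-f\|_\mu^2\ge n^{-1}\|\bar f_\lambda-f\|_{L^2(Q)}^2\gtrsim n^{-1}\rho^{2\alpha-2m'}=n^{-\alpha/m'}.$$

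*Large $\lambda$.* For $\lambda\ge c_1/n$, take $f=cL^{-\alpha}\chi(x)\sin(Lx^{(1)})\in B^\alpha$, where $\chi\ne0$ is smooth and supported in $Q_0$. For large $L$, we have $\|f\|_{L^2}^2\asymp L^{-2\alpha}$ and $\|f\|_{H^{-m}(\mathbb R^d)}\lesssim L^{-\alpha-m}$. By (3),
$$\Big|\int f\bar f_\lambda\Big|\lesssim L^{-2\alpha-m}\sqrt n.$$
With $L$ a large constant multiple of $n^{1/(2m)}$, the left side is at most $\frac12\|f\|_{L^2}^2$. Hence $\|\bar f_\lambda-f\|_\mu^2\ge\frac14\|f\|_{L^2}^2\gtrsim n^{-\alpha/m}\ge n^{-\alpha/m'}$. $\square$

## D Transfer Learning Results

### D.1 Proof of Lower Bound

Fix $m'\in(m_0+3d/2,m)$, and define $\eta>0$ by
$$4\eta=\min\Big\{e^*(m)-e^*(m'),\ e^*(m_0)-\frac{3m_0}{m'+2m_0}\Big\}.$$
Apply Proposition 1 with $(\alpha,m,\beta)$ replaced by $(m_0,m',m)$, and set $n_T=n$.

**Type 1.** Use the design (6), with $f_S=0$, $f_\delta=f$ and $n_S=n^2$. Given the covariates, $\hat f_T$ is the target-only estimator plus an independent centered term. By C.1, its conditional risk is $\gtrsim n^{-e^*(m')}(\log n)^{-3}$ for all parameters, with probability at least $1-\theta$. Since $e^*(m_0)>1/2$, we have $\Psi\le2n^{-e^*(m)}$.

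**Type 2.** Take $f_S=f$, $f_\delta=0$ and $n_S=\lceil n^{1+\eta}\rceil$. Use (6) with $n_S^{-1}\delta_{x_*}$ in place of $n^{-1}\delta_{x_*}$. With probability at least $1-2\theta$, the event of C.1 holds for both samples. In particular, $\hat\mu_T\le4\hat\mu_S$.

Let $w_1(x)$ and $w_2(x)$ be the KRR weight vectors of the two phases. Let $U$ map the source labels to the first-phase predictions at the target covariates. The source hat matrix is a contraction and $n_T\hat\mu_T\le4n_S\hat\mu_S$, so $\|U\|\le2$. The conditional variance of $\hat f_T(x)$ is therefore
$$|w_1-U^\top w_2|^2+|w_2|^2\ge\max\big\{|w_1|^2/5,\ |w_2|^2\big\}.$$
Here $|w_1|^2=V_{\hat\mu_S}(x,\lambda_1)/n_S$ and $|w_2|^2=V_{\hat\mu_T}(x,\lambda_2)/n_T$. If $\min(\lambda_1,\lambda_2)<432\lambda_*$, Lemma 1 and (5) show that the integrated variance is $\gtrsim n^{-e-2\eta}(\log n)^{-3}$.

Otherwise, let $h_1$ and $h_2$ be the conditional means of the two fitted functions. Comparing each KRR objective with its value at zero gives
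$$\lambda_1\|h_1\|_K^2\le2\|f\|_\nu^2,\qquad \lambda_2\|h_2\|_K^2\le\|f-h_1\|_{\hat\mu_T}^2\le4\|f\|_{\hat\mu_S}^2\le8\|f\|_\nu^2.$$
Thus $\lambda_*\|h_1+h_2\|_K^2\le\|f\|_\nu^2/24$, and (4) makes the squared bias $\gtrsim n^{-e}$. For this type, $\Psi\le2n^{-e^*(m_0)}$.

For both types, the choice of $\eta$ gives $\inf_{\lambda_1,\lambda_2}r(\lambda_1,\lambda_2)\ge2n^\eta\Psi$ when $n$ is large. The last step of C.1, with $n_k$ now the total sample size, produces a single design. $\square$

### D.2 Proof of Upper Bound

By C.5, the first phase has risk $O(n_S^{-e^*(m_0)})$. Given the source data, the second phase is KRR with regression function $f_T-\hat f_S$, and its error equals $\hat f_T-f_T$. Moreover,
$$\mathcal A(f_T-\hat f_S,\lambda_2)\le2\mathcal A(f_\delta,\lambda_2)+2\|\hat f_S-f_S\|_\mu^2.$$
Choose $\lambda_2$ as in C.5 for order $m$ and sample size $n_T$. Applying Lemma 3 conditionally and taking expectations gives risk $O(\Psi)$.

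For $K_\infty^*$, let $b$ bound $\|f_S\|_\infty$ and $\|f_T\|_\infty$ over the parameter class. Clip the first phase at $b$ and the second at $2b$. Then $\|f_T-\hat f_S\|_\infty\le2b$, and the clipped bound of Lemma 3 gives the same conclusion for every $m\ge m_0$. $\square$
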